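# Nash equilibria for variational inequalities on several non-compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of variational inequalities governed by Lipschitz operators. The first player has a weakly compact convex strategy set $Y$ and an operator monotone in his own variable. Every other player has a compact convex set or the unit ball of $c_0$. We prove that such a system has a Nash equilibrium after an arbitrarily small constant perturbation, provided that $Y$ satisfies a uniform version of Pełczyński's condition $(V^*)$. If at least two of the balls occur, this condition is also necessary for all such systems to have perturbed equilibria, even if every player is monotone. When $Y$ is the unit ball of a reflexive space, the condition says that the dual space has finite cotype.

**Keywords** Variational inequality · Monotone operators · Nash equilibrium · Cotype

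## 1 Preliminaries

Let $W$ be a non-empty bounded closed convex subset of a real Banach space $V$, and let $A:W\to V^*$. The solutions of the variational inequality $(A,W)$ are the zeros of the non-negative function

$$\operatorname{gap}_A(w)=\sup_{w'\in W}\langle A(w),w-w'\rangle .$$

A solution exists if $W$ is weakly compact and $A$ is monotone and continuous (see [10, Ch. III, Theorem 1.4], whose proof uses only weak compactness). If $W=X_1\times\dots\times X_n$ and $A=(A_1,\dots,A_n)$, the gap is the sum of the gaps of $n$ players, and its zeros are called Nash equilibria.

Georgiev [7, Theorem 3.1] obtained equilibria after small perturbations when each $A_i$ is monotone in $x_i$ and equi-continuous in the other variables, the spaces are Fréchet smooth, and $X_2,\dots,X_n$ are compact. A version for convex functions is in [6]. His proof uses an approximate solvability condition for the first player, which holds when $X_1$ is weakly compact [7, Remark 2.2]. We ask whether the first player can also face non-compact opponents, and for which sets $X_1$.

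There is an immediate obstruction. Lin and Sternfeld [11] proved that every convex subset of a normed space which is not totally bounded has a Lipschitz self-map $f$ with $\inf\|x-f(x)\|>0$. On two copies of the unit ball of $\ell_2$, the operators $A_1=x_1-f(x_2)$ and $A_2=x_2-x_1$ therefore have gap at least $\frac12\inf\|x-f(x)\|^2>0$.

We show that opponents playing in the unit ball of $c_0$ behave differently. For Lipschitz operators, the answer then depends on the following quantity. Call $a_1,\dots,a_k\in V^*$ a *contractive system* if $\sum_j|\langle a_j,v\rangle|\le\|v\|$ for all $v\in V$. Equivalently, $\|\sum_j\pm a_j\|\le1$ for all signs. Put

$$\beta_k(W)=\sup\Big\{\frac1k\sum_{j=1}^k|\langle a_j,w_j\rangle| : w_j\in W,\ (a_j)\text{ contractive}\Big\},\qquad \beta(W)=\lim_k\beta_k(W).$$

The sequence $\beta_k(W)$ is non-increasing, as one sees by dropping the smallest term. The condition $\beta(W)=0$ is a uniform form of the one defining the $(V^*)$-sets of Pełczyński [13]. For the maximum norm on a product,

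$$\beta(W_1\times W_2)\le\beta(W_1)+\beta(W_2).\tag{1}$$

For the unit ball $B_V$,

$$\beta(B_V)=0\iff V^*\text{ has finite cotype}.\tag{2}$$

Indeed, cotype $q$ gives $\beta_k(B_V)=O(k^{-1/q})$. A space without finite cotype contains every $\ell_\infty^k$ almost isometrically [12], and then $\beta(B_V)=1$. Thus $\beta$ vanishes on bounded subsets of superreflexive spaces and of $C(K)$ spaces. It does not vanish on the weakly compact unit ball of $(\bigoplus_n\ell_1^n)_{\ell_2}$.

Our aim is to prove that $\beta(X_1)=0$ is sufficient for Lipschitz systems with a weakly compact monotone first player and any number of such opponents, and necessary when there are at least two (Theorem 3.1). This follows from a characterization for a single inequality which is monotone in only one variable (Theorem 2.1).

Several ideas in the proof come from elsewhere. Claim 1 starts from the Gaussian inequality of Maurey and Pisier [14], and Claim 2 is Kalton's interlacing argument [8]. Claim 3 adapts the stabilizers used for Baire measurable liftings (see [5]). Claim 4 is a disjointification in the manner of Rosenthal [15]. The convexity of the sets of approximate Minty solutions is exploited as in [7]. Concentration has been combined with a fixed point theorem to purify equilibria of finite games [1]. Poincaré inequalities have recently been combined with degree theory to show that $c_0$ fails Property (H) [4]; see also [2].

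## 2 Main result

Let $Y$ be a non-empty weakly compact convex subset of a Banach space $E$. Let $Z=(\bigoplus_{i\ge1}F_i)_{c_0}$, where the $F_i$ are non-zero finite-dimensional spaces. Put $V=E\oplus_\infty Z$ and $W=Y\times B_Z$. An operator $A=(A_1,A_2):W\to E^*\times Z^*$ is *partially monotone* if $A_1(\cdot,x)$ is monotone for every $x\in B_Z$.

**Theorem 2.1** *The following assertions are equivalent.*

(a) *$\beta(Y)=0$ and $Z^*$ has finite cotype.*

(b) *$\inf_W\operatorname{gap}_A=0$ for every partially monotone Lipschitz operator $A$.*

(c) *For every partially monotone Lipschitz operator $A$ and every $\varepsilon>0$ there is $b\in V^*$ with $\|b\|<\varepsilon$ such that $(A+b,W)$ has a solution.*

*Proof* **(b)⇔(c).** A solution $w$ of $(A+b,W)$ satisfies $\operatorname{gap}_A(w)\le\|b\|\operatorname{diam}W$. Conversely, let $\operatorname{gap}_A(w_0)\le\eta^2$. The Brøndsted–Rockafellar theorem [3], applied to the indicator function of $W$, gives $w\in W$ and $a\in V^*$ such that $\|w-w_0\|\le\eta$, $\|a-A(w_0)\|\le\eta$, and $w$ minimizes $a$ on $W$. Then $w$ solves $(A+b,W)$ for $b=a-A(w)$, and $\|b\|\le(1+\operatorname{Lip}A)\eta$.

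**(a)⇒(b).** After scaling we may suppose that $Y\subset B_E$, that $\|A\|\le1$ on $W$, and that $A$ is 1-Lipschitz.

We may also suppose that $Y$ is separable. To see this, choose non-empty separable closed convex sets $Y_1\subset Y_2\subset\dots\subset Y$ such that every functional in $A_1(Y_j\times B_Z)$ has the same infimum on $Y_{j+1}$ as on $Y$. Replacing $Y$ by $\overline{\bigcup Y_j}$ does not change the gap at the remaining points.

By (1) and (2), $\beta(W)=0$. On $V^*$ we use the seminorm

$$|a|=\sup_{w\in W}|\langle a,w\rangle|=\sup_{y\in Y}|\langle a_1,y\rangle|+\|a_2\|\le\|a\|.$$

Fix an integer $k\ge1$ and put $\delta=1/k$. We shall show that $\inf\operatorname{gap}_A\le85\sqrt\delta$.

**Claim 1** *Let $g$ be a standard Gaussian vector in $\mathbb R^d$ and let $s=\sqrt{\log d}$. If $d$ is large enough, then every bounded 2-Lipschitz map $F:\ell_\infty^d\to V^*$ satisfies*

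$$\mathbb E\,|F(g/s)-\mathbb EF(g/s)|\le\delta .$$

*Proof of Claim 1* By mollification we may assume that $F$ is $C^1$. Let $g'$ be an independent copy of $g$. At every $\theta$, the position and velocity of the curve $g\sin\theta+g'\cos\theta$ have the joint law of $(g,g')$. Integration over $[0,\pi/2]$ gives

$$\mathbb E\,|F(g/s)-\mathbb EF(g/s)|\le\frac\pi2\,\mathbb E\,|F'(g/s)(g'/s)|.$$

It is therefore enough to show that $\mathbb E|T(g/s)|\to0$ as $d\to\infty$, uniformly over linear contractions $T:\ell_\infty^d\to V^*$.

Fix $\eta>0$ and an integer $p\ge1$, and let $s^2\ge p$. Obtain $u$ from $g/s$ by replacing with zero all coordinates of modulus at most $\eta$. Define $u^1,\dots,u^p$ in the same way from independent copies $g^1,\dots,g^p$, and put $\chi_r=\sum_{j\le p}(g^j_r)^2$. Then

$$\max_\pm\Big\|\sum_j\pm Tu^j\Big\|\le\max_r\sum_j|u^j_r|\le\frac{\max_r\chi_r}{\eta s^2}.$$

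Since $\mathbb Ee^{\chi_r/4}=2^{p/2}$, Jensen's inequality gives $\mathbb E\max_r\chi_r\le4\log(2^{p/2}d)\le6s^2$. Hence

$$\mathbb E|T(g/s)|\le\eta+\mathbb E\,\frac1p\sum_j|Tu^j|\le\eta+\frac{6\beta_p(W)}\eta .$$

Take $\eta$ small and then $p$ large. This proves Claim 1.

Let $Q=\prod_iB_{F_i}$ and $Q_l=\prod_{i\le l}B_{F_i}$. Distances in $Q$ refer to the supremum norm. Open, Borel and comeagre subsets of $Q$ refer to the compact metrizable product topology. Let $P_n$ be the projection onto the first $n$ coordinates. For $x\in Q$ and $\mathbf n=(n_1<\dots<n_k)$ put

$$x^{\mathbf n}=\frac1k\sum_{j=1}^kP_{n_j}x\in B_Z .$$

Two tuples *interlace* if $n_1<n_1'<n_2<\dots<n_k<n_k'$. In that case $\|x^{\mathbf n}-x^{\mathbf n'}\|\le\delta$.

Fix a free ultrafilter on $\mathbb N$, and write $\lim_{\mathbf n}=\lim_{n_1}\cdots\lim_{n_k}$ for the iterated limit along it. Define

$$\hat A(y,x)=w^*\text{-}\lim_{\mathbf n}A(y,x^{\mathbf n}),\qquad (y,x)\in Y\times Q .$$

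This operator is 1-Lipschitz, bounded by 1 and partially monotone.

**Claim 2** *For all $(y,x)\in Y\times Q$ we have $\lim_{\mathbf n}|A(y,x^{\mathbf n})-\hat A(y,x)|\le\frac32\delta$.*

*Proof of Claim 2* Write $A(y,x^{\mathbf n})-\hat A(y,x)=(a(\mathbf n),b(\mathbf n))$, and put $\operatorname{Lim}=\lim_{n_1}\lim_{n_1'}\cdots\lim_{n_k}\lim_{n_k'}$.

Let $v(\mathbf n)$ maximize $a(\mathbf n)$ on the weakly compact set $Y\cup(-Y)$. Taking weak* limits of $a$ and weak limits of $v$ alternately, we find $\operatorname{Lim}\langle a(\mathbf n'),v(\mathbf n)\rangle=0$. Thus

$$\lim_{\mathbf n}\langle a(\mathbf n),v(\mathbf n)\rangle=\operatorname{Lim}\langle a(\mathbf n)-a(\mathbf n'),v(\mathbf n)\rangle\le\delta .$$

The space $Z^*$ is an $\ell_1$-sum of finite-dimensional spaces. So if a bounded sequence $u_n$ in $Z^*$ tends weak* to $u$ along the ultrafilter, then

$$\lim_n\|u_n-u'\|=\lim_n\|u_n-u\|+\|u-u'\|\qquad\forall u'\in Z^*.$$

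Let $b_j(n_1,\dots,n_j)$ be the iterated weak* limit of $b$ in its last $k-j$ variables. Then $b_0=0$ and $b_k=b$. Put $H=\sum_{j=1}^k\lim_{\mathbf n}\|b_j-b_{j-1}\|$. Repeated use of the last identity gives

$$\lim_{\mathbf n}\|b(\mathbf n)\|=H,\qquad 2H=\operatorname{Lim}\|b(\mathbf n)-b(\mathbf n')\|\le\delta .$$

This proves Claim 2.

The next claim provides blocks of coordinates which make $\hat A$ almost independent of what follows them.

**Claim 3** *There is $z\in Q$ with the following property, in which $x[l]=(x_1,\dots,x_l,z_{l+1},z_{l+2},\dots)$. For every compact $K\subset Y$ and every $l\ge1$ there is $l'>l$ such that*

$$|\hat A(y,x)-\hat A(y,x[l])|\le16\delta$$

*whenever $y\in K$, $x\in Q$, and $x_i=z_i$ both for $l<i\le l'$ and for all large $i$.*

*Proof of Claim 3* Call a set of tuples *large* if there are infinitely many $n_1$, for each of which there are infinitely many $n_2$, and so on, such that $\mathbf n$ belongs to the set. Given two large sets, we can choose entries alternately and obtain interlacing tuples, one from each.

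Fix $y\in Y$. For $a$ in a countable dense subset of $A(W)$, let $S_a$ be the set of $x\in Q$ for which

$$\{\mathbf n:|A(y,x^{\mathbf n})-a|<4\delta\}$$

is large. Each $S_a$ is Borel. By Claim 2, the set $\{\mathbf n:|A(y,x^{\mathbf n})-\hat A(y,x)|<2\delta\}$ is large for every $x$. In particular $|a-\hat A(y,x)|<2\delta$ for some $a$, so the sets $S_a$ cover $Q$. By interlacing, $|\hat A(y,x)-a|<7\delta$ for all $x\in S_a$.

Each $S_a$ differs from an open set by a meagre set. Remove these meagre sets for all $a$ and all $y$ in a countable dense set $D\subset Y$. We obtain a comeagre set $\Omega\subset Q$ with this property: for $y\in D$, every point of $\Omega$ has an open neighbourhood $O$ such that $\hat A(y,O\cap\Omega)$ has $|\cdot|$-diameter at most $14\delta$. By the Kuratowski–Ulam theorem [9, (8.41)] there is $z\in Q$ such that, for every $l$, the set

$$\Omega_l=\{u\in Q_l:(u,z_{l+1},z_{l+2},\dots)\in\Omega\}$$

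is dense in $Q_l$.

Given $K$ and $l$, cover $K$ and $Q_l$ by finitely many open $\delta$-balls with centres $y'\in D$ and $u\in\Omega_l$, respectively. For each pair $(y',u)$ take a neighbourhood $O$ of $(u,z_{l+1},\dots)$ as above. Choose $l'>l$ so that each of these finitely many neighbourhoods contains all points agreeing with $(u,z_{l+1},\dots)$ in the first $l'$ coordinates.

Let $y,x$ be as in the claim. Pick centres $y'$ and $u$ at distance less than $\delta$ from $y$ and $(x_1,\dots,x_l)$. The point $(u,x_{l+1},x_{l+2},\dots)$ lies in the corresponding $O$ and agrees with $z$ beyond some index $N$. Since $\Omega_N$ is dense, a small change of this point gives $x'\in O\cap\Omega$ with $\|x-x'\|<\delta$. Passing from $(y,x)$ to $(y',x')$, then to $(y',(u,z_{l+1},\dots))$, and then to $(y,x[l])$ changes $\hat A$ by at most $\delta+14\delta+\delta$. This proves Claim 3.

We now choose integers $1=l_0<l_1<\cdots$ and finite sets $\Lambda_1\subset\Lambda_2\subset\dots\subset Y$. Write $K_r=\operatorname{conv}\Lambda_r$.

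Given $l_{r-1}$, let $(x_1,\dots,x_{l_{r-1}})$ run through a finite $\delta$-net of $Q_{l_{r-1}}$. For each point of the net, include in $\Lambda_r$ a solution of the monotone inequality $(\hat A_1(\cdot,x[l_{r-1}]),Y)$. Then take $l_r$ from Claim 3, applied to $K_r$ and $l_{r-1}$. The set $\{\hat A_2(y,x[l_{r-1}]):y\in K_r,\ x\in Q\}$ is norm compact. Enlarging $l_r$, we may assume that each of its elements $b$ satisfies $\sum_{i>l_r}\|b_i\|\le\delta$.

Put $I_r=(l_{r-1},l_r]$. Call $x\in Q$ *$r$-stable* if $x_i=z_i$ for $i\in I_r$ and for all large $i$. For an $r$-stable $x$, the choice of $\Lambda_r$, Claim 3 and monotonicity give $y\in\Lambda_r$ with

$$\langle\hat A_1(y',x),y-y'\rangle\le\langle\hat A_1(y,x),y-y'\rangle\le2\delta+32\delta\qquad\forall y'\in Y.\tag{3}$$

Moreover,

$$\sum_{i>l_r}\|\hat A_2(y,x)_i\|\le17\delta\qquad\forall y\in K_r.\tag{4}$$

Next we insert these blocks at random. Let $d=2R$, take $g$ and $s$ as in Claim 1, and put $h_r=\min\{1,|g_r|/s\}$. The probability that $h_r=1$ is of order $d^{-1/2}/s$. Hence we can fix $R$ so large that Claim 1 applies, $1/s\le\delta$, and each of the events

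$$\{h_r=1\text{ for some }r\le R\},\qquad\{h_r=1\text{ for some }r>R\}\tag{5}$$

has probability at least $1-\delta$.

Let $N=l_{2R}$. For $m\in Q_N$ define a random point $\xi(m)\in Q$ by

$$\xi_1=m_1,\qquad \xi_i=(1-h_r)m_i+h_rz_i\quad(i\in I_r,\ r\le2R),\qquad \xi_i=z_i\quad(i>N).$$

This point is $r$-stable when $h_r=1$, and it is a 2-Lipschitz function of $g/s$. The operator $G(y,m)=\mathbb E\hat A(y,\xi(m))$ is 1-Lipschitz and bounded by 1. By Claim 1,

$$\mathbb E\,|\hat A(y,\xi(m))-G(y,m)|\le\delta\qquad\forall y\in Y,\ m\in Q_N.\tag{6}$$

Consider the closed convex set

$$S(m)=\{y\in K_R:\langle G_1(y',m),y-y'\rangle\le38\delta\ \ \forall y'\in Y\}.$$

We check that it is non-empty. On the first event in (5), let $y(g)$ be the first element of $\Lambda_R$, in a fixed ordering, which satisfies (3) for $x=\xi(m)$. Off this event, let $y(g)$ be a fixed element of $\Lambda_R$. For each fixed $y'\in Y$, (6) gives

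$$\langle G_1(y',m),\mathbb Ey(g)-y'\rangle\le\mathbb E\langle\hat A_1(y',\xi(m)),y(g)-y'\rangle+2\delta\le34\delta+2\delta+2\delta .$$

So $\mathbb Ey(g)\in S(m)$.

Let $M(y,m)$ be the set of minimizers of $m'\mapsto\sum_{i\le N}\langle G_2(y,m)_i,m'_i\rangle$ on $Q_N$. The mapping $(y,m)\mapsto S(m)\times M(y,m)$ has closed graph and non-empty convex values in the finite-dimensional compact convex set $K_R\times Q_N$. By Kakutani's theorem it has a fixed point $(y,m)$. Write $G=G(y,m)$ and $\xi=\xi(m)$.

For $y'\in Y$, test the inequality defining $S(m)$ at $y+\sqrt\delta\,(y'-y)$. The Lipschitz property gives

$$\langle G_1,y-y'\rangle\le38\sqrt\delta+4\sqrt\delta .\tag{7}$$

Since $y\in K_R\subset K_r$ for $r>R$, (4) and the second event in (5) give $\sum_{i>N}\|(G_2)_i\|\le18\delta$. For $i\le N$ we have $\langle(G_2)_i,m_i\rangle=-\|(G_2)_i\|$ and $\mathbb E\|\xi_i-m_i\|\le2/s\le2\delta$. Therefore

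$$\|G_2\|+\mathbb E\langle G_2,\xi\rangle\le2\delta+36\delta .\tag{8}$$

For $a\in V^*$ and $x\in Q$ put

$$\Phi(a,x)=\sup_{y'\in Y}\langle a_1,y-y'\rangle+\|a_2\|+\langle a_2,x\rangle .$$

This function is 2-Lipschitz in $a$ with respect to $|\cdot|$. By (6), (7) and (8), $\mathbb E\,\Phi(\hat A(y,\xi),\xi)\le82\sqrt\delta$. So some $x\in Q$ satisfies $\Phi(\hat A(y,x),x)\le82\sqrt\delta$. Finally, $\lim_{\mathbf n}\langle b,x^{\mathbf n}\rangle=\langle b,x\rangle$ for every $b\in Z^*$, and Claim 2 yields

$$\lim_{\mathbf n}\operatorname{gap}_A(y,x^{\mathbf n})=\lim_{\mathbf n}\Phi(A(y,x^{\mathbf n}),x^{\mathbf n})\le82\sqrt\delta+3\delta .$$

Since $k$ was arbitrary, (b) follows.

**(b)⇒(a).** The idea is that a player whose set has $\beta>0$ can point to a coordinate, among arbitrarily many, at which a fixed point equation fails.

**Claim 4** *Let $C$ be a bounded set with $\beta(C)>0$. There are $\gamma>0$ and contractive systems $(a_{n,i})_{i\le n}$, $n\ge1$, such that*

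$$\sup_{y\in C}\sum_{n,i}t_{n,i}\langle a_{n,i},y\rangle\ge\gamma\max_{n,i}t_{n,i}\tag{9}$$

*for every finitely supported non-negative array $(t_{n,i})$.*

*Proof of Claim 4* Let $L=\sup_{y\in C}\|y\|$. Every term in the definition of $\beta_k(C)$ is at most $L$. Hence, for some $\gamma>0$, there are arbitrarily long finite *rows* of pairs $(a_\iota,y_\iota)$ such that $y_\iota\in C$, $\langle a_\iota,y_\iota\rangle\ge2\gamma$, and the functionals in each row form a contractive system. Fix one row of each length, with disjoint index sets.

The sets of indices whose intersections with the rows have bounded cardinality form a proper ideal. Take an ultrafilter containing no member of this ideal, and let $y^{**}$ be the weak* limit of $y_\iota$ along it, in the bidual.

Put $\varepsilon_n=\gamma2^{-n}/n$. We choose disjoint sets $J_n$, each consisting of $n$ indices from one row, such that

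$$|\langle y^{**},a_\iota\rangle|<\varepsilon_n,\qquad|\langle a_\iota,y_\kappa\rangle|<\varepsilon_n\qquad\Big(\iota\in J_n,\ \kappa\in\bigcup_mJ_m,\ \kappa\ne\iota\Big).$$

Suppose that $J_1,\dots,J_{n-1}$ have been chosen. The indices $\kappa$ satisfying $|\langle a_\iota,y_\kappa\rangle|<\varepsilon_m$ for all $m<n$ and $\iota\in J_m$ form a member of the ultrafilter. This set contains no earlier index, and it meets some rows in arbitrarily large sets.

Within a row, a vector $v$ of norm at most $L$ satisfies $|\langle a_\iota,v\rangle|\ge\varepsilon_n$ for at most $L/\varepsilon_n$ indices $\iota$. Discard these indices for $v=y^{**}$ and for the previously chosen vectors $y_\kappa$. Join two distinct remaining indices $\iota,\kappa$ if $|\langle a_\iota,y_\kappa\rangle|\ge\varepsilon_n$ or $|\langle a_\kappa,y_\iota\rangle|\ge\varepsilon_n$. This graph has average degree at most $2L/\varepsilon_n$. When it is large enough, it has an independent set of size $n$, which we take as $J_n$.

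Enumerate the functionals indexed by $J_n$ as $a_{n,1},\dots,a_{n,n}$. Since $\sum_nn\varepsilon_n=\gamma$, evaluation at the vector $y_\kappa$ belonging to the largest coefficient gives (9). This proves Claim 4.

Let $B$ be the unit ball of $c_0$. We identify $B\times B$ and $B\times B\times B$ with $B$ when convenient.

**Claim 5** *Let $C$ be a bounded closed convex set with $\beta(C)>0$. There is a Lipschitz three-player system with strategy sets $C$, $B\times B$ and $B$, monotone in each player's own variable, whose gap is bounded away from zero.*

*Proof of Claim 5* Products, moduli and positive parts of sequences are taken coordinatewise. Let

$$\Sigma=\Big\{x\in c_0:x\ge0,\ \sum_i x_i\le1\Big\},$$

with the supremum metric. By [11] there are $c\in(0,1)$ and a Lipschitz map $\sigma:\Sigma\to\Sigma$ with $\|x-\sigma(x)\|\ge4c$ on $\Sigma$.

For $x\in B$ let $\tau(x)$ be the least $\tau\ge0$ with $\sum_i(x_i-\tau)_+\le1$. The function $\tau$ is 1-Lipschitz, so $\rho(x)=(x-\tau(x))_+$ is a 2-Lipschitz retraction of $B$ onto $\Sigma$. Hence

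$$4c\le\|\rho x-\sigma\rho x\|=\|\rho x-\rho\sigma\rho x\|\le2\|x-\sigma\rho x\|.$$

The Lipschitz map $f_0(x)=(\sigma\rho x-c)_+$ thus satisfies $\|x-f_0(x)\|\ge c$ on $B$. Its values lie in $\Sigma$ and have at most $1/c$ non-zero coordinates.

For an integer $j\ge1$ define $r^j:B\to B$ by $r^j_n(x)=(x_n-\theta_n)_+$. Here $\theta_n$ is the $j$-th largest entry of the list formed by $j$ zeros and $x_1,\dots,x_{n-1}$. This map has three properties:

- $|r^j_n(x)-r^j_n(x')|\le2\|P_n(x-x')\|$;
- $r^j(x)=x$ if $x\ge0$ has at most $j$ non-zero coordinates;
- $\sum_nr^j_n(x)\le j$, because $r^j_n(x)$ is the increase in the sum of the $j$ largest entries when $x_n$ joins the list.

Fix integers $j\ge1/c$ and $j'\ge2(j+1)/c$, and put

$$f=f_0\circ r^j,\qquad\lambda(v)=\big(|r^j(v)-f(v)|-c/2\big)_+,\qquad\mu(p)=\big(r^{j'}(p)-c/8\big)_+ .$$

These are Lipschitz self-maps of $B$. The supports of $\lambda(v)$ and $\mu(p)$ have at most $j'$ and $8j'/c$ elements. So $\lambda$ and $\mu$ are also bounded and Lipschitz as maps into $\ell_1$.

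For every $v\in B$ there is $n$ with $|r^j_n(v)-f_n(v)|\ge c$. Since $f(v)=r^j(f(v))$, this $n$ satisfies

$$\lambda_n(v)\ge c/2,\qquad\|P_n(v-f(v))\|\ge c/2.\tag{10}$$

Denote the three strategies by $y$, $(u,p)$ and $v$. With the functionals of Claim 4, put

$$t_{n,i}=\lambda_n(v)\big[(u_i-f_i(v))^2+(p_i-\lambda_i(v))^2\big]+\mu_n(p)(v_i-u_i)^2\qquad(i\le n),$$

$$q_i(y,\nu)=\sum_{n\ge i}\nu_n|\langle a_{n,i},y\rangle|\qquad(\nu\in\ell_1,\ \nu\ge0).$$

Define

$$A_1=-\sum_{n,i}t_{n,i}a_{n,i},$$

$$A_2=\big(q(y,\lambda(v))\,(u-f(v)),\ q(y,\lambda(v))\,(p-\lambda(v))\big),$$

$$A_3=q(y,\mu(p))\,(v-u).$$

By contractivity, $q$ takes values in $\ell_1$ and is Lipschitz on bounded sets. Contractivity also gives $\|\sum_n\nu_n\sum_{i\le n}\varphi_ia_{n,i}\|\le\|\nu\|_1\|\varphi\|_\infty$. So all three operators are Lipschitz. The first does not depend on $y$. The other two are monotone in their own variables because $q\ge0$.

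Test the second player against $(f(v),\lambda(v))$ and the third against $u$. This shows that their gaps add up to at least $\sum t_{n,i}|\langle a_{n,i},y\rangle|$. By (9), the gap of the first player is at least $\gamma\max t_{n,i}-\sum t_{n,i}\langle a_{n,i},y\rangle$. Hence the total gap is at least $\gamma\max t_{n,i}$.

Take $n$ as in (10). If $\|P_n(u-f(v))\|\ge c/8$ or $\|P_n(p-\lambda(v))\|\ge c/8$, then $t_{n,i}\ge c^3/128$ for some $i\le n$. Otherwise, since $r^{j'}(\lambda(v))=\lambda(v)$, we have $r^{j'}_n(p)\ge\lambda_n(v)-c/4$, and so $\mu_n(p)\ge c/8$. Also $\|P_n(v-u)\|\ge3c/8$. Again $t_{n,i}\ge c^3/128$ for some $i\le n$. This proves Claim 5.

These examples can be pulled back. If a bounded linear map $\pi$ carries a set $W'$ onto the domain of $A$, then

$$\operatorname{gap}_{\pi^*A\pi}(w')=\operatorname{gap}_A(\pi w')\qquad\forall w'\in W'.\tag{11}$$

A choice of one norm-one functional on each $F_i$ gives a linear map carrying $B_Z$ onto $B$.

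If $\beta(Y)>0$, Claim 5 with $C=Y$ and (11) show that (b) fails. If $Z^*$ has no finite cotype, write $Z=Z'\oplus_\infty Z''$ according to the parity of the indices. By (1) and (2) we may suppose that $\beta(B_{Z'})>0$. Apply Claim 5 with $C=B_{Z'}$, map $B_{Z''}$ onto $B\times B\times B$, and use the zero operator in the variable $y\in Y$. Again (b) fails. □

**Remark 2.2** Take $Y=\{0\}$. Then all Lipschitz operators $B_Z\to Z^*$, monotone or not, have infimal gap zero exactly when $Z^*$ has finite cotype. This holds for $c_0$ and for $(\bigoplus_n\ell_2^n)_{c_0}$. It fails for $(\bigoplus_n\ell_1^n)_{c_0}$, although that space is isometric to a subspace of $c_0$.

**Remark 2.3** Continuity cannot replace the Lipschitz condition in (b). For $x\in B$ put $m_0=1$, $m_n=\min_{i\le n}(x_i)_+$ and $p_n=m_{n-1}-m_n$. Then $p(x)$ is a probability vector with continuous coordinates, so $p:B\to\ell_1$ is continuous. We have $\langle p(x),x\rangle\le\sum(m_{n-1}-m_n)m_n\le\frac12$, and hence $\operatorname{gap}_{-p}\ge\frac12$.

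**Open question.** *Does* (a) *imply* (b) *for uniformly continuous partially monotone operators?*

## 3 Application to Nash equilibria with several non-compact sets

We can now answer the question of Section 1 for Lipschitz systems. In the existence statement only the first player has to be monotone, and the perturbations are constant.

**Theorem 3.1** *Let $X_i$ be non-empty convex subsets of Banach spaces $E_i$, $i=1,\dots,n$, and put $X=X_1\times\dots\times X_n$. Suppose that $X_1$ is weakly compact. Suppose that each of $X_2,\dots,X_n$ is either compact or the unit ball of a $c_0$-sum of finite-dimensional spaces whose dual has finite cotype (for instance, the unit ball of $c_0$).*

(i) *Let $\beta(X_1)=0$. Let $A_i:X\to E_i^*$ be Lipschitz, with $A_1$ monotone in $x_1$. Then for every $\varepsilon>0$ there are $\bar x\in X$ and $b_i\in E_i^*$ with $\|b_i\|<\varepsilon$ such that*

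$$\langle A_i(\bar x)+b_i,\bar x_i-y\rangle\le0\qquad\forall y\in X_i,\ i=1,\dots,n.\tag{12}$$

(ii) *Let $\beta(X_1)>0$, and let at least two of $X_2,\dots,X_n$ be non-compact. Then there are $\varepsilon>0$ and Lipschitz operators $A_i$, each monotone in $x_i$, such that* (12) *fails for all $\bar x\in X$ and all $b_i$ of norm less than $\varepsilon$.*

Part (ii) also excludes non-constant perturbations $\Gamma_i$ with $\sup\|\Gamma_i\|<\varepsilon$, since one can take $b_i=\Gamma_i(\bar x)$.

*Proof* (i) As in the proof of (b)⇒(c) above, it is enough to find points with arbitrarily small gap. Merge the non-compact balls into one ball $B_Z$, so that $Z^*$ has finite cotype. If there are none, add a player with the ball of $c_0$ and the zero operator. Merge the compact sets among $X_2,\dots,X_n$ into one compact set $C$ (a point if there are none), with operator $A_C$.

Fix $\eta>0$ and an $\eta$-net $c_1,\dots,c_d$ of $C$. Let $\Pi$ be the Euclidean projection of $\mathbb R^d$ onto the probability simplex. Replace the compact player by one who chooses $u\in[-1,1]^d$, and evaluate all operators at the compact strategy $\sum\lambda_jc_j$, where $\lambda=\Pi u$. Put

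$$e=(\langle A_C,c_j\rangle)_{j\le d},\qquad\lambda'=\Pi(\lambda-e),$$

and give the new player the operator $u-\lambda'$.

We obtain a partially monotone Lipschitz operator on $X_1\times B_{\ell_\infty^d\oplus_\infty Z}$. By Theorem 2.1 its gap takes arbitrarily small values. The gap of the new player is at least $\|u-\lambda'\|_2^2\ge\|\lambda-\lambda'\|_2^2$. For every probability vector $\nu$, the projection inequality $\langle\lambda-e-\lambda',\nu-\lambda'\rangle\le0$ gives

$$\langle e,\lambda-\nu\rangle\le(\|e\|_2+\sqrt2)\,\|\lambda-\lambda'\|_2 .$$

Here $e$ is bounded. Hence the infimal gap of the original system is at most $\eta\sup\|A_C\|$, and $\eta$ is arbitrary.

(ii) Apply Claim 5 with $C=X_1$. By (11), transfer its second and third players to two of the non-compact balls. This preserves monotonicity in their own variables. Give the remaining players the zero operator. The gap of this system is at least some $c'>0$ everywhere. On the other hand, (12) implies $\operatorname{gap}_A(\bar x)\le\varepsilon\sum_i\operatorname{diam}X_i$, which is impossible for small $\varepsilon$. □

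We do not know whether one non-compact opponent always suffices in (ii). It does for the model set with $\beta>0$.

**Remark 3.2** Let $X_1$ be the unit ball of $(\bigoplus_n\ell_1^n)_{\ell_2}$ and let $X_2=B$. With $f$ and $\lambda$ from Claim 5, put $d_n=P_n(x-f(x))\in\ell_\infty^n$ and

$$A_1(x)=-(\lambda_n(x)d_n)_n,\qquad A_2(y)=\sum_n\|y_n\|\,y_n\in\ell_1 .$$

Both operators are Lipschitz and do not depend on their own variables. Put $\alpha_n=\lambda_n(x)\|d_n\|$ and $\alpha=\|(\alpha_n)\|_2$. At most $j'$ of the $\alpha_n$ are non-zero, and $\max\alpha_n\ge c^2/4$ by (10). The gap of the first player is the sum of two non-negative terms:

$$\Big(\alpha-\sum_n\alpha_n\|y_n\|\Big)+\sum_n\lambda_n(x)\big(\|y_n\|\|d_n\|-\langle y_n,d_n\rangle\big).$$

If it is at most $\eta\le1$, then $(\|y_n\|)_n$ lies within $\sqrt{2\eta/\alpha}$ of $(\alpha_n/\alpha)_n$ in $\ell_2$. Consequently

$$\langle A_2(y),x-f(x)\rangle=\sum_n\|y_n\|\langle y_n,d_n\rangle=\sum_n\|d_n\|\frac{\alpha_n^2}{\alpha^2}+O(\sqrt\eta),$$

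with an error uniform in $x$ and $y$. Since $\|d_n\|\ge\alpha_n$, the last sum is at least $c^2/(4j')$. So the two gaps cannot both be small.
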